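# Sampled Forest: Tight query bounds for isomorphism testing on minor-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Isomorphism can be tested with constantly many queries on planar graphs of bounded degree, and with polylogarithmically many on forests and outerplanar graphs. For planar graphs of arbitrary degree, the query complexity has remained open. Here, we determine it up to subpolynomial factors. It is $\widetilde\Theta(\sqrt n)$ if one graph is known and $n^{2/3\pm o(1)}$ if both are unknown. The upper bounds hold on every proper minor-closed class, and the lower bounds hold already at treewidth two. Our approach adapts the Forest distance from the generalization theory of graph neural networks. We unroll a graph into an isomorphism-invariant tree of constant depth, show that the Forest distance between such trees controls the edit distance, and compare the trees by sampling.

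## 1 Introduction

An isomorphism tester inspects small parts of two $n$-vertex graphs and decides whether they are isomorphic or differ in more than $\varepsilon n$ edges under every bijection. Its query complexity is a basic question in property testing (Goldreich, 2021). On planar graphs of bounded degree, the complexity is independent of $n$ (Newman and Sohler, 2013; Basu et al., 2022).

Much less is known without a degree bound. Kusumoto and Yoshida (2014) gave a polylogarithmic tester for forests, and Babu et al. (2016) extended it to outerplanar and $k$-edge-outerplanar graphs. To our knowledge, no tester using $n^{1-\Omega(1)}$ queries was known for planar graphs. Two obstacles arise. First, high-degree vertices can form hierarchies, so one must compare distributions of distributions, nested to unbounded depth. Secondly, independent random partitions of two isomorphic graphs may have almost no parts in common.

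**Present work** We build on an idea of Vasileiou et al. (2024). To bound the generalization error of message-passing networks, they compare graphs by optimally matching their unrolling trees, and they cover the resulting pseudo-metric space by few balls. We design an unrolling for which such a matching controls the edit distance. Covers of the children of each node then determine how many samples that node needs. Concretely,

1. we show that, on every proper minor-closed class, isomorphism is testable with $\sqrt n\,\mathrm{polylog}\,n$ queries if one graph is known, and with $n^{2/3+o(1)}$ queries if neither is (Theorem 9).
2. We prove matching lower bounds of $\sqrt n/\mathrm{polylog}\,n$ and $n^{2/3}/\mathrm{polylog}\,n$ for planar graphs of treewidth two (Theorem 10).
3. We develop two tools that need no excluded minor: a tester for the Forest distance whose exponent does not grow with the depth (Theorem 1), and a rounding lemma for fractional packings of partial isomorphisms (Lemma 4).

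*Overall, testing isomorphism of planar graphs has the same exponents as testing identity and closeness of distributions on $n$ points.*

### 1.1 Related work

We review the closest results and credit the techniques that we borrow.

**Testing sparse graphs** On minor-free graphs of unbounded degree, subgraph-freeness and all monotone properties are testable with constantly many queries (Czumaj and Sohler, 2019; Esperet and Norin, 2022). Isomorphism needs $\Omega(\sqrt{\log n})$ queries already on forests (Kusumoto and Yoshida, 2014). Goldreich (2019) obtained the exponents $1/2$ and $2/3$ for bounded-degree graphs with polylogarithmic components. Our lower bound follows his reduction to multisets of components, but needs planar components of unbounded degree.

**Testing distributions** Separating heavy from light elements goes back to Batu et al. (2000), and the corresponding hard instances were analyzed by Valiant (2011). Onak and Sun (2018) combined distribution testing with metric techniques to test isomorphism of dense graphs. We also use the Poisson product estimator (see Beskos et al., 2006), random thresholds as in Impagliazzo et al. (2022), and edge sampling as in Eden and Rosenbaum (2018).

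**Graph pseudo-distances** The Forest distance of Vasileiou et al. (2024) equals the Tree Mover's distance of Chuang and Jegelka (2022). Our variant uses couplings in place of bijections, like the distances of Pflug and Pichler (2012) and Chen et al. (2022).

**Walks and matchings** Lemma 3 adapts the entropy method for stationary random walks; see Benjamini and Curien (2012). Lemma 4 uses the auction of Demange et al. (1986); see also Assadi et al. (2021). That bipartite matchings can be approximated locally without vertex names is due to Åstrand et al. (2010).

## 2 Background

Here, we fix the notation and the query model.

**Basic notation** Let $L:=\lceil\log^2 n\rceil$. A quantity is *negligible* if it is $n^{-\omega(1)}$. Constants, including exponents in $\mathrm{polylog}\,n$, may depend on the graph class and on fixed accuracy and depth parameters. We write $\mathrm{Ent}$ for Shannon entropy in nats.

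**Query model** Graphs have vertex set $V=[n]$. An algorithm may ask for the degree or the $i$th neighbor of a vertex. The *edit distance* $\mathrm{ed}(G,H)$ is the least number of edge insertions and deletions making $G$ isomorphic to $H$. An *$\varepsilon$-tester* for a class $\mathcal C$ is given $n$ and is promised $G,H\in\mathcal C$. With probability at least $2/3$, it accepts if $G\simeq H$ and rejects if $\mathrm{ed}(G,H)>\varepsilon n$. Only queries are counted, and queries to a *known* graph are free.

**Minor-closed classes** Fix a proper minor-closed class $\mathcal C$, and $m\ge2$ with $K_{m,m}\notin\mathcal C$. We use two facts.

- There is a $\kappa$ such that $|E(G)|\le\kappa|V(G)|$ for all $G\in\mathcal C$ (Mader, 1967).
- For $G\in\mathcal C$ and $r\ge0$, there is a vertex order in which every vertex weakly $r$-reaches at most $(r+2)^{O(1)}$ vertices (van den Heuvel et al., 2017). Here, $x$ *weakly $r$-reaches* $w$ if $w$ is the smallest vertex on some $x$–$w$ path of length at most $r$.

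**Random walks** The *weight* of a vertex is $d(x):=\deg_G(x)+1$, and $\mathrm{vol}(U):=\sum_{x\in U}d(x)$. The *$U$-walk* proposes a uniform vertex of the closed neighborhood of its position. It moves there if that vertex is in $U$ and stays otherwise. It is reversible with respect to $\pi_U:=d/\mathrm{vol}(U)$ on $U$.

**Cells** The *cells* of a subgraph of $G$ are its vertices, with weights $d(x)$, and its edges, with weight $1$. Their total weight is at most twice the subgraph's volume.

## 3 A Forest distance on sampling trees

A *sampling tree* is a finite rooted labeled tree in which each inner node $s$ carries a probability distribution $q_s$ on its children. A node's label determines its depth, whether it is a leaf, and its *size* $z(s)\in\{1,2,4,\dots\}$. Sizes do not increase from parent to child. A *call* at $s$ returns a child drawn from $q_s$, with its label. We identify nodes with their subtrees. Isomorphisms preserve labels and probabilities.

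The *Forest distance* $\mathrm{FD}(s,s')$ is $1$ if the labels differ, and $0$ for equally labeled leaves. Otherwise,
$$\mathrm{FD}(s,s'):=\min_{\Gamma}\sum_{c,c'}\Gamma(c,c')\,\mathrm{FD}(c,c'),$$
where $\Gamma$ ranges over the couplings of $q_s$ and $q_{s'}$. Gluing couplings shows that this is a pseudo-metric.

An edge from $s$ to a child $c$ is *thin* if $q_s(c)<z(c)/(Lz(s))$. Thus, apart from thin edges, $s$ has at most $Lz(s)/z$ children of size $z$. Let $b(s)$ be the expected number of thin edges on the random path from $s$ to a leaf. The following result shows that nesting does not raise the exponents of distribution testing.

**Theorem 1.** *For all $T\in\mathbb N$ and $\delta\in(0,1)$, there is a $\gamma>0$ with the following property. Consider two sampling trees of depth at most $T$ whose roots have size at most $2n$ and satisfy $b\le\gamma$. With probability $1-o(1)$, one can distinguish isomorphic trees from trees at Forest distance at least $\delta$ using*

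*(a) $\sqrt n\,\mathrm{polylog}\,n$ calls if one tree is known;*

*(b) $O(n^{2/3+\alpha})$ calls, for any fixed $\alpha>0$, if neither is known.*

## 4 From graphs to sampling trees

Here, we unroll a graph $G\in\mathcal C$. We cover it by overlapping pieces, delete the center of each piece, and recurse.

### 4.1 Covering a graph by pieces

The following lemma says that the heaviest vertex of a random walk is predictable.

**Lemma 2.** *Let $\omega$ be a random walk in $G[U]$, with an arbitrary law and with pauses allowed. Suppose that its expected length is at most $r$ and $\Pr[y\in\omega]\le B\pi_U(y)$ for all $y$. If $X$ and $C$ are vertices of $\omega$, and $C$ has maximum weight on $\omega$, then*
$$\mathrm{Ent}(C\mid X)\le\log B+O(\log(r+2)).$$

Start the $U$-walk at $x$ and kill it with probability $\lambda$ before each step. Its *center* is the last visited vertex of maximum weight. Let $f^U_x$ be the law of the center. For $\beta>0$ and $\xi\in[0,1]$, the *pieces* of $U$ are the nonempty members of the indexed family
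$$P_{v,k}:=\{x\in U\mid f_x^U(v)>(k+\xi)\beta\},\qquad v\in U,\ k=1,2,\dots$$

**Lemma 3.** *For every $\delta>0$, there are $\lambda,\beta\in(0,1)$ and $K\in\mathbb N$ such that the following hold for all $G\in\mathcal C$, $U$, and $\xi$.*

1. *If $n_e$ counts the pieces containing a cell $e$ of $G[U]$, then $\beta n_e\le1$. The weighted sum of $1-\beta n_e$ over all cells is at most $\delta\,\mathrm{vol}(U)$.*
2. *A piece $P_{v,k}$ contains $v$ as a heaviest vertex, and $\mathrm{vol}(P_{v,k})\le Kd(v)$.*
3. *From each $x\in P_{v,k}$, with probability at least $1/K$, the $V$-walk reaches $v$ within $K$ steps and before any heavier vertex.*

### 4.2 Rounding fractional matches

Keeping all pieces preserves invariance under isomorphism, but yields only a fractional correspondence between two graphs. We now round it.

Let $X$ and $Y$ be vertex-colored subgraphs of $G$ and $H$, where colors determine weights. A *match* is a color-preserving partial injection from $V(X)$ to $V(Y)$. It *covers* the vertices of its domain and image, the edges that it maps onto edges, and their images.

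A *fractional match* assigns nonnegative coefficients to matches. We write $\mathrm{cov}(e)$ for the total coefficient covering a cell $e$ and require $\mathrm{cov}(e)\le1$. The *defect* is the weighted sum of $1-\mathrm{cov}(e)$ over the cells of $X$ and $Y$. A single match is given coefficient $1$.

**Lemma 4.** *For every $\eta>0$, there is an $A(\eta)\ge1$ such that a fractional match of defect $F$ yields a match of defect at most $\eta(\mathrm{vol}(X)+\mathrm{vol}(Y))+A(\eta)F$.*

### 4.3 The unrolling of a graph

Rounding amplifies errors, so deeper levels need ever better covers. To make the recursion end nevertheless, we exclude one configuration.

Let $N\ge2$. We say that $m$ walks from a common vertex form an *$N$-claw* if they have initial segments of positive length that end in distinct *tips* $u_1,\dots,u_m$, and all earlier vertices of these segments have weight at most $\min_i d(u_i)/N$.

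**Lemma 5.** *For all $K$ and $p>0$, there is an $N$ such that, in every $G\in\mathcal C$, $m$ independent $K$-step $V$-walks from a common start $x\sim\pi_V$ form an $N$-claw with probability at most $p$.*

**Parameters** Given $\varepsilon>0$, set
$$\varepsilon_0:=\frac{\varepsilon}{8\kappa+16},\qquad \varepsilon_{j+1}:=\frac{\varepsilon_j}{8A(\varepsilon_j/4)}.$$
For $j\ge1$, take $\lambda_j,\beta_j,K_j$ from Lemma 3 with $\delta=\varepsilon_j$. We may assume $2\kappa+2\le K_1\le K_2\le\cdots$. Put $\theta_j:=2^{-j-1}(jK_j)^{-m}$, and take $N_j$ from Lemma 5 for $K_j$ and $p=2^{-j-1}\theta_j\varepsilon_0/(2\kappa+1)$.

Fix $T\in\mathbb N$ and offsets $\xi=(\xi_0,\dots,\xi_T)\in[0,1]^{T+1}$. Let $Z$ consist of the vertices from which, for some $j\le T$, $m$ independent $K_j$-step $V$-walks form an $N_j$-claw with probability greater than $(1+\xi_0)\theta_j/2$. By Markov's inequality, $\mathrm{vol}(Z)\le\varepsilon_0n$.

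At most $2\kappa^2n/D$ edges join two vertices of degree greater than $D$. Fix $D$ so that this is at most $\varepsilon_0n$, and let $G^\circ$ be $G$ without these edges. Adjacency in $G^\circ$ can be decided with $O(1)$ queries. Walks and weights always refer to $G$.

**The tree $\mathcal F(G,\xi)$** An inner node of depth $j$ is a sequence $s=(v_1,k_1,\dots,v_j,k_j)$, with sets $P_s\supseteq U_s$.

- At the root, $P_s:=V\cup\{v_0\}$ for a dummy vertex $v_0$ of weight $n$, and $U_s:=V\setminus Z$.
- Each piece $P_{v,k}$ of $U_s$, for the parameters $\lambda_{j+1},\beta_{j+1},\xi_{j+1}$, gives a child $c=(s,v,k)$. It has $P_c:=P_{v,k}$, $U_c:=P_c\setminus\{v\}$, and $q_s(c):=\beta_{j+1}\mathrm{vol}(P_c)/\mathrm{vol}(P_s)$.
- A leaf child labeled *stop* has probability $d(v_j)/\mathrm{vol}(P_s)$, and a leaf child labeled *lost* has the remaining probability.

The label of $s$ records $j$, $d(v_j)$, and the indices $1\le i<j$ for which $v_iv_j\in E(G^\circ)$. Its size is $d(v_j)$ rounded up to a power of two. Leaves have size $1$.

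**Proposition 6.** *There is a $T=T(\mathcal C,\varepsilon)$ for which the construction never produces an inner node of depth $T$.*

We fix this $T$. The next result bounds the edit distance by the Forest distance.

**Proposition 7.** *There is a constant $C^*$ such that, for all $n$-vertex $G,H\in\mathcal C$ and all $\xi$,*
$$\mathrm{ed}(G,H)/n\le\varepsilon/2+C^*\,\mathrm{FD}\bigl(\mathcal F(G,\xi),\mathcal F(H,\xi)\bigr).$$

Finally, the tree can be sampled locally.

**Proposition 8.** *For every $\gamma>0$, there is a program defining sampling trees $\widetilde{\mathcal F}(G,\xi)$ of depth at most $T$ and root size at most $2n$, with the following properties.*

1. *A call costs $O(1)$ queries to $G$.*
2. *For each $\xi$, isomorphic graphs give isomorphic trees.*
3. *For $G\in\mathcal C$, large $n$, and uniform $\xi$, we have $\mathbb E[\mathrm{FD}(\mathcal F,\widetilde{\mathcal F})+b(\widetilde{\mathcal F})]\le\gamma$.*

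## 5 The query complexity of isomorphism testing

We now state the main results.

**Theorem 9.** *Every proper minor-closed class has, for each $\varepsilon>0$, an $\varepsilon$-tester making $\sqrt n\,\mathrm{polylog}\,n$ queries if one graph is known. If both are unknown, $O(n^{2/3+\alpha})$ queries suffice for every fixed $\alpha>0$.*

*Proof.* Put $\delta:=\min(\varepsilon/(6C^*),1/2)$, and take $\gamma$ from Theorem 1. Apply Proposition 8 with accuracy $\min(\gamma,\delta)/20$, using one uniform $\xi$ for both graphs. With probability at least $9/10$, both simulated trees satisfy $b\le\gamma$ and lie within $\delta$ of the exact trees. If $G\simeq H$, the simulated trees are isomorphic. If $\mathrm{ed}(G,H)>\varepsilon n$, Proposition 7 puts them at distance at least $3\delta-2\delta$. Theorem 1 distinguishes these cases. ∎

Neither exponent can be improved.

**Theorem 10.** *For $\varepsilon\le1/20$, every $\varepsilon$-tester for planar graphs of treewidth at most two needs $\sqrt n/\mathrm{polylog}\,n$ queries if one graph is known, and $n^{2/3}/\mathrm{polylog}\,n$ queries if both are unknown. This holds even if adjacency queries are allowed.*

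## 6 Limitations and future work

Our results concern queries, and we do not bound running times. The depth $T$ comes from a compactness argument, so we give no explicit dependence on $\varepsilon$. For two unknown graphs, we leave open whether the factor $n^{o(1)}$ can be made polylogarithmic. It would also be interesting to treat all classes with polynomial weak coloring numbers. Apart from edge counts, only Lemma 5 uses the excluded minor in another way.

## 7 Conclusion

We determined the query exponents of isomorphism testing for planar graphs, and for every proper minor-closed class containing the graphs of treewidth two. *Overall, a pseudo-metric of the kind developed for graph neural networks reduces this problem to testing nested distributions.*

## A Missing proofs from Section 3

A *sketch* of $s$ is the outcome of a fixed recursive sampling procedure started at $s$. We treat each of the $O(\log n)$ possible sizes $z\le z(s)$ of a child separately and write $M:=Lz(s)/z$.

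Suppose that, for each $z$, a sketch draws $M^a\,\mathrm{polylog}\,n$ children and takes $\mathrm{polylog}\,n$ sketches of each drawn child of size $z$. By induction over the constant depth, it uses
$$z(s)^a\,\mathrm{polylog}\,n\quad\text{calls.}\tag{1}$$

### A.1 Proof of Theorem 1(a)

Equality with a known distribution on $M$ points can be distinguished from total variation distance at least $\zeta$ using $O(\sqrt M/\zeta^2)$ samples (Valiant and Valiant, 2017). Repeating $L$ times makes the error negligible.

Put $\eta:=\delta/2^{T+2}$ and $\gamma:=\eta^T$. Call the leaves of the known tree *reliable*. Call an inner node reliable if its reliable children along non-thin edges have total probability at least $1-\eta$. By induction, an unreliable node of depth $T-h$ has $b>\eta^h$. Hence the root is reliable.

Let $\delta_0:=0$ and $\delta_h:=2\delta_{h-1}+2\eta$, so that $\delta_T<\delta$. For every reliable $s'$ of depth $T-h$, we construct a test on sketches of nodes $s$ of that depth. With negligible error, it accepts if $s\simeq s'$ and rejects if $\mathrm{FD}(s,s')>\delta_h$. The sketch does not depend on $s'$, and the test ignores node names.

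First compare labels, which settles the case of leaves. For each size $z$, list the at most $M$ reliable children of $s'$ of size $z$ along non-thin edges. Given a node $c$ with a sketch, let $g_z(c)$ be the first listed node whose test accepts $c$. Set $g_z(c):=\bot$ if there is none or if $z(c)\ne z$. The law of $g_z(c')$ for $c'\sim q_{s'}$ is known. For each $z$, test whether $g_z(c)$ for $c\sim q_s$ has this law, with $\zeta=1/L$. Accept if all these tests accept.

If $s\simeq s'$, the laws agree. Conversely, suppose that they are within $1/L$ for every $z$. For $c'\sim q_{s'}$, we have $g_{z(c')}(c')\neq\bot$ with probability at least $1-\eta-o(1)$. We can therefore couple mass $1-\eta-o(1)$ of $q_s$ and $q_{s'}$ so that both children are assigned the same listed node. Up to negligible mass, both are within $\delta_{h-1}$ of that node. Thus $\mathrm{FD}(s,s')\le\delta_h$. The cost follows from (1) with $a=1/2$. ∎

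### A.2 Proof of Theorem 1(b)

Fix $J\ge2$ with $a:=\frac23(1+2/J)<\frac23+\alpha$. A *statistic* is a function of sketches and fresh randomness. We allow its definition to refer to the unknown trees, provided that the algorithm can evaluate it except with negligible probability. Only polynomially many statistics will be evaluated.

From the leaves upward, we construct Hilbert space vectors $\psi(s)$. Write $\varrho(s,s'):=\|\psi(s)-\psi(s')\|$ for equal labels and $\varrho(s,s'):=\infty$ otherwise. We maintain three invariants.

- **(I1)** Isomorphic nodes have equal vectors.
- **(I2)** If $\varrho(s,s')<1$, then $\mathrm{FD}(s,s')\le b(s)+o(1)$.
- **(I3)** For equal labels, a statistic of independent sketches of $s$ and $s'$ has mean $\langle\psi(s),\psi(s')\rangle$ and variance at most $\mathrm{polylog}\,n$.

By (I3) and averaging, polylogarithmically many sketches give unbiased estimates of $\varrho^2$ with any inverse polylogarithmic variance. Taking medians gives *rough estimates* of $\varrho$ with any inverse polylogarithmic accuracy and negligible failure probability. For $\gamma=\delta/2$, a rough estimate at the roots proves the theorem, since $\varrho=0$ in one case and $\varrho\ge1$ in the other.

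Leaves get $\psi=0$. Assume the invariants at the children's depth. We may regard the finitely many vectors at that depth as lying in a Euclidean space. Balls refer to $\varrho$, and $R_i:=L^{-2i}$.

**Hashing** Fix $i\in\{0,\dots,J\}$. Let $\Pi$ be a Poisson process of pairs $(g,t)$, whose intensity is the standard Gaussian measure times $\sqrt{\pi/2}\,L/R_i$ times Lebesgue measure on $\mathbb R$. The hash of a node $c$ consists of its label and the bits $\mathbf 1[\langle g,\psi(c)\rangle+\zeta>t]$. Here, $\zeta\sim\mathcal N(0,R_i^2/(2L^4))$ is drawn afresh for each bit and each evaluation.

Almost surely, only finitely many bits differ from $\mathbf 1[0>t]$. Given $\Pi$, the hash thus has a law $\phi_\Pi(c)$ on a countable set. The number of bits on which two evaluations differ is Poisson, which gives
$$k_i(c,c'):=\mathbb E_\Pi\langle\phi_\Pi(c),\phi_\Pi(c')\rangle=\exp\Bigl(-L\sqrt{y+L^{-4}}\Bigr),\qquad y:=\frac{\varrho(c,c')^2}{R_i^2}.$$
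This is negligible if $\varrho\ge R_i/2$, and it is $1-O(1/L)$ if $\varrho\le4R_{i+1}$. The algorithm never computes a hash. It only needs the following claim.

*Claim. There is a statistic with mean $k_i(c,c')$ whose second moment is at most $e^2$ if $\varrho(c,c')\le R_i$, and negligible otherwise.*

Take a rough estimate of $\varrho$ with accuracy $R_i/4$. If it exceeds $3R_i/4$, or if $\varrho>R_i$, output a Bernoulli variable with mean $k_i$. Except with negligible probability, this case is recognized from the estimate and the output is $0$.

Otherwise $y\le1$. By complete monotonicity, there is a positive random variable $\tau$ with $\mathbb Ee^{-\tau x}=e^{-L\sqrt x}$ for all $x\ge0$. Draw $\tau$. With probability $1-e^{-\tau/L^4}$, output $0$. Otherwise, draw $Q\sim\mathrm{Poisson}(\tau^2)$ and output
$$\prod_{h=1}^{Q}(1-\hat y_h/\tau),$$
where the $\hat y_h$ are fresh independent unbiased estimates of $y$ with variance at most $1$. Given $\tau$, the product has mean $e^{-\tau y}$ and second moment at most $\exp(-2\tau y+y^2+1)\le e^2$. For $h>L^{11}$, define $\hat y_h:=y$. This preserves both statements, and such indices are needed only with negligible probability. The claim follows.

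**Ranks** Fix $s$ and a size $z$. Let $\mu$ be the restriction of $q_s$ to children of size $z$, and put
$$\Lambda:=\lceil M^{2/(3J)}\rceil,\qquad N:=\Lambda^{J+2}=O(M^a).$$
The sketch of $s$ draws $J$ *pools* of $N$ children each, and $N$ further children called *probes*. Those of size $z$ are sketched and the others are ignored. Probes use independent sketches for ranking and for the claim. The cost is given by (1).

For each $l\in[J]$, a probe $c$ selects $\Lambda^l$ distinct random positions in pool $l$. It is *hit at level $l$* if its estimated distance to a selected child is at most $3R_l$, using rough estimates of accuracy $R_l$. In the definition of our statistic, we correct every rough estimate that is less accurate than this. We also force a hit if $c$ is *$l$-dense*, meaning that the ball of radius $2R_l$ around $c$ has $\mu$-mass above $L\Lambda^{-l}$. Both changes matter with negligible probability. No node is $0$-dense. By the triangle inequality,
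$$\text{in any ball of radius }R_l,\text{ the nodes that are not }l\text{-dense have mass at most }L\Lambda^{-l}.\tag{2}$$

A probe has *rank* $i<J$ if it is first hit at level $i+1$, and rank $J$ if it is never hit. A probe of rank $i$ is not $i$-dense. Let $\mu_i(c)$ be the probability that a probe equals $c$ and has rank $i$, averaged over the pools. Then $\sum_i\mu_i=\mu$.

Put $p_i:=\Lambda^{-i-1}/L$ for $i<J$, and $p_J:=1/M$. Using the hash of index $i$, define
$$\nu_{i,\Pi}:=\sum_c\mu_i(c)\phi_\Pi(c),\qquad \psi(s):=\bigoplus_{z,i}\frac{L}{\sqrt{p_i}}\,(\nu_{i,\Pi})_\Pi ,$$
where each summand carries the inner product $\mathbb E_\Pi\langle\cdot,\cdot\rangle$. All definitions commute with isomorphisms, so (I1) holds.

**Proof of (I2)** Let $\varrho(s,s')<1$, fix $z$ and $i$, and use primes for $s'$. Let $S_\Pi$ be the set of hash values with mass at least $p_i/2$ under $\sum_c\mu(c)\phi_\Pi(c)$. Then $|S_\Pi|\le2/p_i$.

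Call $c$ *isolated* if the ball of radius $4R_{i+1}$ around it has $\mu$-mass below $p_i$. For $i<J$, an isolated probe has rank $i$ with probability at most $1/L$. For $i=J$, the edge to an isolated child is thin.

If $c$ is not isolated, its hash collides in expectation with a $1-O(1/L)$ fraction of that ball. By Markov's inequality, the hash lies in $S_\Pi$ with probability $1-O(1/L)$. Moreover, by Cauchy–Schwarz,
$$\mathbb E_\Pi\sum_{h\in S_\Pi}|\nu_{i,\Pi}(h)-\nu'_{i,\Pi}(h)|\le\sqrt{2/p_i}\cdot\sqrt{p_i}/L=O(1/L).$$

Discard the values $h\in S_\Pi$ with $\nu_{i,\Pi}(h)<p_i/L$, losing mass at most $2/L$. For each other value in $S_\Pi$, couple mass $\min(\nu_{i,\Pi}(h),\nu'_{i,\Pi}(h))$, drawing the two children independently given $h$. Averaging over $\Pi$ gives a partial coupling of $\mu_i$ and $\mu_i'$. It assigns at most $(L/p_i)\mu_i(c)\mu_i'(c')k_i(c,c')$ to a pair $(c,c')$. Hence pairs with $\varrho(c,c')\ge1$ receive negligible total mass.

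Summing over $z$ and $i$, the uncoupled mass is at most the probability of a thin edge plus $O(\log n/L)$. Complete the coupling arbitrarily. By induction,
$$\mathrm{FD}(s,s')\le q_s(\text{thin edges})+\sum_cq_s(c)b(c)+o(1)=b(s)+o(1).$$

**Proof of (I3)** Sum the statistic of the claim over all pairs of rank-$i$ probes, one from each sketch, and divide by $N^2$. The result $Y_i$ has mean $\mathbb E_\Pi\langle\nu_{i,\Pi},\nu'_{i,\Pi}\rangle$. Put $D_i:=L\Lambda^{-i}$.

Given the pools and their sketches, the probes are independent. By (2) and the claim, each term has second moment $O(D_i)$. By Cauchy–Schwarz conditional on the probed nodes, two terms sharing exactly one probe have covariance $O(D_i^2)$. Terms sharing no probe are independent. The conditional variance is therefore $O(D_i^2/N+D_i/N^2)$.

Now replace one member of pool $l$. This can change a probe's rank only if the probe selects that position, is not $(l-1)$-dense, and lies within $4R_l\le R_{l-1}$ of the old or the new member. By (2), this has probability at most $2L\Lambda^{-(l-1)}\Lambda^l/N$. By (2) again, the conditional mean of $Y_i$ changes by $O(D_iL\Lambda/N)$. The Efron–Stein inequality over the $2JN$ pool members, together with the conditional variance, yields
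$$\mathrm{Var}(Y_i)\le\bigl(\Lambda^{2-2i}/N+\Lambda^{-i}/N^2\bigr)\,\mathrm{polylog}\,n.$$

We have $N=\Lambda^{J+2}$, $1/p_i=L\Lambda^{i+1}$ for $i<J$, and $1/p_J\le\Lambda^{3J/2}$. Hence $L^2Y_i/p_i$ has polylogarithmic variance for each $i$. Summing over $z$ and $i$ proves (I3). ∎

## B Missing proofs from Section 4

### B.1 Proof of Lemma 2

Let $\ell$ be the length of $\omega$, and let $W$ be its smallest vertex in the order for weak $\ell$-reachability. Both $X$ and $C$ weakly $\ell$-reach $W$. Since $\mathrm{Ent}(\ell)=O(\log(r+2))$, Jensen's inequality shows that $\mathrm{Ent}(W\mid X)$ and $\mathrm{Ent}(W\mid C)$ are $O(\log(r+2))$.

Gibbs' inequality and the bound $\Pr[W=w]\le B\pi_U(w)$ give
$$\mathrm{Ent}(C)\le\mathbb E\log\frac1{\pi_U(C)}\le\mathbb E\log\frac1{\pi_U(W)}\le\mathrm{Ent}(W)+\log B.$$
The lemma now follows from
$$\mathrm{Ent}(C\mid X)\le\mathrm{Ent}(W\mid X)+\mathrm{Ent}(W\mid C)+\mathrm{Ent}(C)-\mathrm{Ent}(W).\qquad∎$$

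### B.2 Proof of Lemma 3

Write $f_x=f_x^U$, and let $(X_t)_{t\in\mathbb Z}$ be the stationary $U$-walk. Let $a_r(x)$ be the probability that the next $r$ positions of the walk from $x$ are all strictly lighter than $x$. By reversibility, $\mathbb E\,a_r(X_0)^2$ is the probability that time $0$ is the strict maximum of the weight on $[-r,r]$. Such times are more than $r$ apart. Hence $\mathbb E\,a_r(X_0)\le(r+1)^{-1/2}$.

Let $C'$ be the center of a killed walk from $X_1$. Let $E$ be the event that $d(X_0)>d(C')$ or that an independent coin of bias $\lambda$ succeeds. Then $\lambda\le\Pr[E]=O(\sqrt\lambda)$. Put $C:=X_0$ on $E$ and $C:=C'$ otherwise. Given $X_0$, the law of $C$ is $f_{X_0}$. By stationarity, $\mathrm{Ent}(C\mid X_0)=\mathrm{Ent}(C'\mid X_0,X_1)$. The conditional mutual information thus satisfies
$$\begin{aligned}I(C;X_1\mid X_0)&=\mathrm{Ent}(C'\mid X_0,X_1)-\mathrm{Ent}(C\mid X_0,X_1)\\&\le\mathrm{Ent}(\mathbf 1_E)+\Pr[E]\,\mathrm{Ent}(C'\mid X_1,E)=O(\sqrt\lambda\log(1/\lambda)).\end{aligned}$$
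The last step applies Lemma 2, with $B=r=\lambda^{-2}$, to the walk conditioned on $E$. By Pinsker's inequality,
$$\mathbb E\|f_{X_0}-f_{X_1}\|_1\le\sqrt{2I(C;X_1\mid X_0)}+2\Pr[E].$$
Fix $\lambda$ so that this is at most $\delta/2$.

Lemma 2 also gives $\mathrm{Ent}(C\mid X_0)=O(\log(1/\lambda))$. Let $g(x):=\sum_v\min(2\beta,f_x(v))$. Splitting at $f_x(v)=\sqrt\beta$, we get
$$\mathbb E\,g(X_0)\le2\sqrt\beta+\mathrm{Ent}(C\mid X_0)/\log(1/\sqrt\beta).$$
Fix $\beta$ so that this is at most $\delta/4$.

For $t\ge0$, the quantity $\beta\,|\{k\ge1\mid(k+\xi)\beta<t\}|$ lies between $t-\min(2\beta,t)$ and $t$. Therefore
$$0\le1-\beta n_x\le g(x),\qquad 0\le 1-\beta n_{xy}\le\|f_x-f_y\|_1+g(x).$$
Each oriented edge of $G[U]$ equals $(X_0,X_1)$ with probability $1/\mathrm{vol}(U)$. Summing over cells proves item 1.

Restarting the walk at its first visit to $v$ shows that $f_x(v)\le f_v(v)$, so each piece $P_{v,k}$ contains $v$. Also, $f_x(v)>0$ implies $d(x)\le d(v)$.

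Choose $r$ with $(1-\lambda)^r\le\beta/2$. From $x\in P_{v,k}$, the $U$-walk reaches $v$ within $r$ steps, and before any heavier vertex, with prob at least $\beta/2$. Stationarity then gives $\mathrm{vol}(P_{v,k})\le2(r+1)d(v)/\beta$. Stop these trajectories at $v$ and delete their pauses. This map to trajectories of the $V$-walk is at most $2^{r+1}$-to-one and does not decrease probabilities. Items 2 and 3 follow for large $K$. ∎

### B.3 Proof of Lemma 4

Put $W:=\mathrm{vol}(X)+\mathrm{vol}(Y)$. Choose a large integer $k$, then a sufficiently large multiple $\tau$ of $k$, and let $D:=(1+1/k)\tau$. For each match with coefficient $\alpha$, independently take $\mathrm{Poisson}(\tau\alpha)$ copies, and number all copies.

The copies define a bipartite multigraph between $V(X)$ and $V(Y)$, whose edges we call *links*. A vertex has at most one link of each number. Switch a vertex *off* if it has more than $D$ links. For large $\tau$, each vertex removes at most $\tau/k$ links in expectation in this way.

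Give each link the weight of its endpoints. Before removal, the expected total link weight is at least $\tau(W-F)/2$. By König's edge-coloring theorem, some matching contains a $1/D$ fraction of the remaining link weight. The best matching therefore leaves expected volume at most $F+O(W/k)$ unmatched.

**The auction** Vertices of $Y$ have prices, initially $0$. Among the vertices that are on, repeat the following two phases $k^2D$ times.

1. Each unmatched $x\in V(X)$ bids along a link to a cheapest neighbor, provided that its price is below $k$.
2. Each vertex receiving bids accepts one, drops its previous partner, and raises its price by $1$.

All ties are broken by the smallest link number. A final phase informs the vertices of $X$ of the outcome.

Consider a color with $n_Y$ vertices in $Y$. Its number of bidders never increases. A round with $t$ bidders raises the total price by at least $t/D$, and this total never exceeds $kn_Y$. Hence at most $n_Y/k$ vertices still wish to bid at the end.

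The partner of a matched $x$ costs at most $1$ more than any other neighbor of $x$, and unmatched vertices of $Y$ have price $0$. An augmenting path from a vertex that no longer bids starts at price $k$, so it contains at least $k$ matched links. The matching is thus within $2n_Y/k$ links of maximum. Summing over colors, the expected unmatched volume is at most $F+O(W/k)$.

**Edges** Call an edge of $X$ or $Y$ *bad* if some copy covers one of its endpoints but not the edge. The number $B$ of bad edges has expectation at most $2\tau F$. The endpoints of any other edge have the same link numbers, and equally numbered links lead to the endpoints of an edge on the other side.

The *state* of a vertex is either "off," or consists of its price, if any, and the number of its held or requested link. Each update is a fixed function of the vertex's state, its link numbers, and the states across these links.

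Let $I_t$ count the edges whose endpoints have different states after $t$ phases. Such an edge has an endpoint that is on, so at most $D$ copies cover it. Therefore $I_0\le B$ and $I_{t+1}\le B+(D+1)I_t$. At the end, $I_t=O_k(B)$.

Suppose that an edge is not bad, its endpoints have equal final states, and one of them is matched. Then both are matched by the same copy, and the edge is covered. Edges with an unmatched endpoint number at most the unmatched volume. The expected defect is thus $O(W/k)+O_k(F)$, where the first constant is absolute. Take $k$ large in terms of $\eta$. ∎

### B.4 Proof of Lemma 5

Suppose that a claw occurs with probability greater than $p$. Condition on this event, and select the segments by a fixed rule. Let $\mathbf u$ be the tuple of tips, and let $u_*$ be its first lightest entry. The other vertices of the segments form a connected *body* of at most $mK$ vertices, adjacent to every tip.

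For fixed $\mathbf u$, there are no $m$ disjoint bodies, since $K_{m,m}$ is not a minor of $G$. The union of a maximal disjoint family therefore meets every body and has at most $m^2K$ vertices, each of weight at most $d(u_*)/N$. The conditioned walks visit any vertex $y$ with probability at most $B\pi_V(y)$, where $B:=m(K+1)/p$. Thus $\Pr[\mathbf u]\le m^2KB\,\pi_V(u_*)/N$, and
$$\mathrm{Ent}(\mathbf u)\ge\mathbb E\log(1/\pi_V(u_*))+\log N-O_{K,p}(1).$$

On the other hand, $u_i$ is a heaviest vertex of the walk from $u_*$ through the body to $u_i$. Lemma 2 and Gibbs' inequality give
$$\mathrm{Ent}(\mathbf u)\le\mathrm{Ent}(u_*)+\sum_i\mathrm{Ent}(u_i\mid u_*)\le\mathbb E\log(1/\pi_V(u_*))+O_{K,p}(1).$$
The two bounds are incompatible for large $N$. ∎

### B.5 Proof of Proposition 6

Consider an inner node $(v_1,k_1,\dots,v_T,k_T)$, and put $x:=v_T$ and $d_j:=d(v_j)$. The pieces are nested and the centers are distinct. By Lemma 3, the $d_j$ are non-increasing, and
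$$d_{j+i}\le K_jd_j/(i+1).\tag{3}$$

Independently for each $j$, let $\omega_j$ be the $V$-walk from $x$, conditioned on the event in item 3 of Lemma 3 and stopped at $v_j$. Since $x\notin Z$, any $m$ given walks among $\omega_1,\dots,\omega_j$ form an $N_j$-claw with probability at most $K_j^m\theta_j$. As $\sum_jj^mK_j^m\theta_j<1$, we can fix walks for which this happens for no $j$ and no choice of $m$ walks.

Suppose that such configurations exist for arbitrarily large $T$. The sequences $K_j$ and $N_j$ do not depend on $T$. By a diagonal argument, pass to a subsequence on which the length of each $\omega_j$ is eventually constant and each ratio $d(\omega_j(t))/d_l$ converges in $[0,\infty]$.

Call a position $(j,t)$ *large* if this limit is positive for some $l$, and *small* otherwise. Final positions are large. Initial positions are small, by (3). Let $u_j$ be the vertex at the first large position of $\omega_j$.

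We have $d(u_{j'})\le d_{j'}$. By (3), for each $j$ and all sufficiently large $j'$, we eventually have $d(u_{j'})<d(u_j)$. Hence there are $j_1<\dots<j_m$ whose vertices $u_{j_1},\dots,u_{j_m}$ are eventually distinct. The finitely many earlier positions on these walks are small, so their weights are $o(\min_i d(u_{j_i}))$. The walks thus eventually form an $N_{j_m}$-claw, a contradiction. ∎

### B.6 Proof of Proposition 7

For a node $s$ of depth $j$, color the vertices of $U_s$ by their weight and their $G^\circ$-adjacency to $v_1,\dots,v_j$. For $j\ge1$, color $P_s$ in the same way using $v_1,\dots,v_{j-1}$. Matches refer to the induced subgraphs of $G^\circ$ and $H^\circ$.

Write $w_s:=\mathrm{vol}(P_s)$ and $K:=K_T$. For equally labeled inner nodes, the stop probabilities $d(v_j)/w_s$ and $d(v_j)/w_{s'}$ are at least $1/K$ and differ by at most $\mathrm{FD}(s,s')$. Hence
$$\min(w_s/w_{s'},\,w_{s'}/w_s)\ge1-K\,\mathrm{FD}(s,s').\tag{4}$$

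We show by downward induction that there are constants $C_j$ with the following property. For equally labeled inner nodes $s,s'$ of depth $j\ge1$, some match between $P_s$ and $P_{s'}$ has defect at most
$$(\varepsilon_j+C_j\Delta)W,\qquad\text{where }\Delta:=\mathrm{FD}(s,s'),\quad W:=w_s+w_{s'}.$$
For $j=0$, we claim the same for $U_s$ and $U_{s'}$. At depth $T$, the claim is vacuous.

Take an optimal coupling $\Gamma$ of the children. For equally labeled inner children $c,c'$, give their inductive match the coefficient
$$\alpha_{cc'}:=\Gamma(c,c')\min(w_s/w_c,\,w_{s'}/w_{c'}),$$
and put $\alpha_{cc'}:=0$ for all other pairs. Then $\sum_{c'}\alpha_{cc'}\le\beta_{j+1}$, and symmetrically. By Lemma 3, this is a fractional match between $U_s$ and $U_{s'}$.

By (4), $\alpha_{cc'}w_c\ge\Gamma(c,c')w_s(1-K\Delta-K\,\mathrm{FD}(c,c'))$. This also holds when the labels differ. Summing over inner children $c$ gives
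$$\sum_c\Bigl(\beta_{j+1}-\sum_{c'}\alpha_{cc'}\Bigr)w_c\le2K\Delta w_s,$$
and symmetrically for $s'$. The fractional defect thus consists of three parts:

- at most $\varepsilon_{j+1}W$ from cells not fully covered by pieces;
- at most $4K\Delta W$ from unused coefficients of pieces;
- at most $(\varepsilon_{j+1}+C_{j+1}\Delta)W$ from the defects of the inductive matches.

Lemma 4 with $\eta=\varepsilon_j/4$ gives a match between $U_s$ and $U_{s'}$ of defect at most $\frac12(\varepsilon_j+C_j\Delta)W$, where $C_j:=2A(\varepsilon_j/4)(4K+C_{j+1})$.

For $j\ge1$, extend it by matching the two centers, which have equal colors. Edges from a center to a matched vertex are covered, because colors record them. The other edges at the centers number at most the unmatched volume. The defect therefore at most doubles, which completes the induction.

At the roots, extend the match to a bijection. Every edge needing an edit is uncovered, meets one of the two sets $Z$, or was omitted from $G^\circ$ or $H^\circ$. Hence
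$$\mathrm{ed}(G,H)\le(\varepsilon_0+C_0\Delta)(4\kappa+4)n+4\varepsilon_0n,$$
and $(4\kappa+8)\varepsilon_0=\varepsilon/2$. ∎

### B.7 Proof of Proposition 8

**Sampling with an oracle** First assume an oracle for the inequalities defining $Z$, which we call level $0$, and for those defining the pieces of depth $j$, which we call level $j$. With it, we can simulate all $U_s$-walks. We show how to draw $x\in P_s$ proportionally to its weight, to any constant accuracy in total variation.

At the root, fix a large $D'$. Choose a uniform vertex $y$ and one of $2D'+2$ slots. One slot returns $v_0$ and one returns $y$. For each $i\in[D']$, two further slots are active if $i\le\deg(y)\le D'$. The first returns $y$. The second draws a uniform neighbor of $y$ and returns it if its degree exceeds $D'$. Repeat until a vertex is returned. The output is proportional to the weight, except that at most $2\kappa^2n/D'$ edges are ignored.

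At another node, let $v$ be its center and $\lambda,\beta$ its parameters. Let $g(x,\cdot)$ be the law of the endpoint of the killed walk in the parent's set $U$. This kernel is reversible, and $g(x,v)\ge\lambda\beta$ for $x\in P_s$. Thus, for $x,y\in P_s$,
$$g^2(x,y)\ge g(x,v)\,g(y,v)\,d(y)/d(v)\ge(\lambda\beta)^2\pi_{P_s}(y).$$
The chain that proposes according to $g^2$ and rejects proposals outside $P_s$ has stationary law $\pi_{P_s}$. By the displayed minorization, it mixes in constantly many steps from $v$.

Given $x$, return *stop* if $x$ is the center of $s$, and *lost* if $x\in Z$. Otherwise, sample constantly many centers from $f_x^{U_s}$. With probability close to $1$, these include all centers of mass above $\beta_{j+1}$, where $j$ is the depth of $s$. Use the oracle to list the pieces containing $x$. Return each with probability $\beta_{j+1}$, and return *lost* otherwise. This approximates $q_s$.

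Truncate all loops at large constants. Return *lost* whenever an output would violate the depth or size rules, or the list is too long. This gives an oracle program of bounded length, with arbitrarily small constant error per call.

**Removing the oracle** A level-$j$ question has the form $p>t+t'\xi_j$, where $t'$ is at least a positive constant and $p$ does not depend on $\xi_j$. We set $p=0$ for ill-formed questions. The probability $p$ can be estimated to any constant accuracy and confidence by a bounded program asking only lower-level questions. Replace the questions by such estimates, from the highest level down.

To bound the error of one replacement, consider an entire root-to-leaf run. Its steps are uniform random choices, including choices of vertices and neighbors, and boundedly many yes/no questions. Force any fixed string of answers. The vertices drawn in the forced run are then independent of $\xi$. Each of its level-$j$ questions therefore has $|p-t-t'\xi_j|\le\eta$ with probability $O(\eta)$.

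Every actual run agrees with one of boundedly many forced runs. By a union bound, for small $\eta$ it is very unlikely to ask such a borderline question. Estimates of accuracy $\eta$ answer all other questions correctly with arbitrarily high probability.

The resulting program defines $\widetilde{\mathcal F}$. It uses only uniform choices, equality tests, and degrees, which proves items 1 and 2.

**Accuracy** Let $e(\xi)$ be the total variation distance between the root-to-leaf path laws of $\mathcal F$ and $\widetilde{\mathcal F}$. By the above, $\mathbb E\,e(\xi)$ can be made arbitrarily small. Comparing the path laws at consecutive depths gives
$$\sum_s\Pr[\text{the path in }\mathcal F\text{ visits }s]\;\|q_s-\widetilde q_s\|_1\le4Te(\xi).$$
Coupling the trees step by step thus yields $\mathrm{FD}(\mathcal F,\widetilde{\mathcal F})\le2Te(\xi)$.

By Lemma 3, each inner child in $\mathcal F$ satisfies $q_s(c)=\Omega(z(c)/z(s))$. For large $n$, its edge can be thin in $\widetilde{\mathcal F}$ only if $\widetilde q_s(c)<q_s(c)/2$. Thin edges to leaves have mass at most $2/L$ at each node. Hence $b(\widetilde{\mathcal F})=O(Te(\xi))+o(1)$, proving item 3. ∎

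## C Missing proofs from Section 5

We prove Theorem 10 by encoding forests as planar graphs.

**Weighted forests** Consider rooted forests with all leaves at the same depth and positive integer leaf weights. The weight $w$ of a node or a forest is the total weight of its leaves. The *overlap* $\mathrm{ov}(F,F')$ is the maximum of $\sum_v\min(w(v),w(\varphi(v)))$. Here, $\varphi$ ranges over root-preserving isomorphisms between ancestor-closed subforests, and $v$ over the leaves of $F$ in its domain. Thus $w(F)+w(F')-2\,\mathrm{ov}(F,F')$ is the zero-padded Forest distance with attributes on the leaves only.

Obtain $G_F$ from $F$ by replacing the edge from each node $v$ to its parent by $w(v)$ paths of length two. This graph is planar and has treewidth at most two.

**Lemma 11.** *Let $F,F'$ have depth three. Suppose that every leaf of $F$ has weight at least $16$, and that each child of a root of $F$ carries at most $1/16$ of that root's weight. After padding with isolated vertices to a common order,*
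$$\mathrm{ed}(G_F,G_{F'})\ge\tfrac{13}{16}w(F)-\mathrm{ov}(F,F').$$

*Proof.* Decompose $G_F$ into $w(F)$ edge-disjoint root-to-leaf paths. An optimal bijection $\varphi$ destroys at most $\mathrm{ed}(G_F,G_{F'})$ of them. Discard the surviving paths at every leaf that has at most two of them, losing at most $w(F)/8$. Then discard every tree whose remaining paths all use the same child of the root, losing at most $w(F)/16$.

Every node of the remaining subforest lies on at least three preserved paths. Its image has degree at least three and is therefore a node of $F'$. Adjacent nodes map to nodes with a common neighbor, so their images are adjacent in $F'$.

Each remaining root is the midpoint of a path of length six in the subforest. In a forest of depth three, only roots have this property. Hence $\varphi$ preserves roots and depths. At most $\min(w(v),w(\varphi(v)))$ remaining paths end at a leaf $v$, so at most $\mathrm{ov}(F,F')$ paths remain. ∎

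**Lemma 12.** *For large $n$, there are $2n$ trees satisfying the assumptions of Lemma 11, with a common weight $W\le\mathrm{polylog}\,n$ and pairwise overlaps at most $W/8$.*

*Proof.* A set of $f\ge2^{64}t$ elements has $2^t$ subsets of size $t$ with pairwise intersections below $t/32$. Indeed, a random $t$-subset meets a fixed one in at least $t/32$ elements with probability at most $2^t(t/f)^{t/32}\le2^{-t}$, so greedy selection works.

Apply this to a family of trees of equal weight, joining the trees of each subset under a new root. The ratio of maximum overlap to weight increases by at most $1/32$.

Put $t_3:=\lceil\log_2(2n)\rceil$, $t_2:=\lceil\log_2t_3\rceil+64$, and $f:=2^{64}t_2$. For $i\in[f]$, take a star with $16^i$ leaves, each of weight $16^{f+1-i}$. Distinct stars have relative overlap at most $1/16$. Apply the above operation with $t_2$ and then with $t_3$. The final weight is $t_2t_316^{f+1}\le\mathrm{polylog}\,n$. ∎

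**Proof of Theorem 10** Encode a list of $\ell$ trees from Lemma 12 by placing their graphs in fixed blocks of $4W$ vertices. We choose $\ell=(1-o(1))n/(4W)$ and leave all unused vertices isolated. A query depends on at most two list entries.

If two lists have multiset intersection $\ell/2$, their overlap is at most $9\ell W/16$. By Lemma 11, the edit distance is at least $\ell W/4>n/20$.

*One known graph.* Let the known list have $\ell$ distinct entries, with $\ell$ even. The unknown list is a random ordering either of these entries or of two copies of a random half of them. After reading $o(\sqrt\ell)$ entries, a repetition has appeared with probability $o(1)$. Conditional on no repetition, the observations have the same law in both cases. Hence $\Omega(\sqrt\ell)$ queries are needed.

*Two unknown graphs.* Let $g:=2\lfloor u^2/10^4\rfloor$ and $\ell:=2gu$, where the integer $u$ is maximal subject to $4W\ell\le n$. Both lists contain the same $g$ *heavy* trees, $u$ times each. Each also contains $gu$ *light* trees, once each. The light trees coincide in the positive case and are disjoint in the negative case. All trees are chosen uniformly without repetition, and the lists are shuffled independently.

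Mark every entry independently with probability $1/u$. The successive new entries read from a list can be generated by presenting first its marked entries and then the others, each in random order. With probability $1-o(1)$, both lists have at least $g$ marks, so an algorithm making $g/2$ queries sees only marked entries.

For $(i,j)\ne(0,0)$, let $\Phi_{ij}$ count the trees with $i$ marks in the first list and $j$ in the second. Given $\Phi$, the marked sequences have the same law in both cases. It thus suffices to compare the two laws of $\Phi$.

Pair the light entries of the two lists, by identity in the positive case, and use the same marks in both cases. Then
$$\Phi^{\mathrm{pos}}=\Phi^{\mathrm{neg}}+X\mathbf e,\qquad\mathbf e:=\mathbf e_{11}-\mathbf e_{10}-\mathbf e_{01},$$
where $X$ counts the doubly marked light pairs and $\mathbb EX=g/u$.

Also group the heavy trees into $g/2$ pairs. Call a pair *active* if its mark counts are $\{(1,1),(0,0)\}$ or $\{(1,0),(0,1)\}$. These two outcomes are equally likely, and their contributions to $\Phi$ differ by $\mathbf e$. A $\mathrm{Bin}(u,1/u)$ variable takes each of the values $0$ and $1$ with probability at least $1/4$. Hence a pair is active with probability at least $1/64$, and the number $A$ of active pairs is at least $g/200$ with probability $1-o(1)$.

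Condition on everything except the outcomes of the active pairs. Then $\Phi^{\mathrm{neg}}$ is a fixed vector plus $\mathrm{Bin}(A,1/2)\,\mathbf e$. Shifting this binomial by $X$ changes its law by at most $X/\sqrt A$ in total variation. The distinguishing advantage is therefore at most
$$(g/u)\sqrt{200/g}+o(1)\le1/5+o(1)<1/3.$$
Thus more than $g/2=\Omega(\ell^{2/3})$ queries are needed. Since $\ell\ge n/\mathrm{polylog}\,n$, both lower bounds follow. ∎
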